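\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\renewcommand{\labelenumi}{\roman{enumi}.}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal Convergence Rate of Processes with
Distance-Dependent Relaxation in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goffin proposed in 1971 to let the relaxation parameter of a projection
method depend on the distance from the iterate to the set. The ART3
algorithm, the automatic relaxation method, and the intrepid and valiant
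projectors all realize this principle. We determine how much it can gain.
For two arbitrary intersecting closed convex sets in Hilbert space we give a
rule under which the infeasibility of the $k$th projection is
$O(k^{-1/\sqrt2})$, whereas no constant parameter improves on $k^{-1/2}$. We
prove that the exponent $1/\sqrt2$ is optimal among all functions of the
distance with values in $[0,2]$, however irregular. We also find the
worst-case complexity of every monotone over-relaxation rule. On two
set-enlargements, the valiant projector has exponent $2/3$ at the endpoint of
its parameter range, and the convex version of ART3 has the optimal
exponent~$1$. For three arbitrary sets, no choice of order and relaxation
parameters improves on the exponent $1/2$.
\end{abstract}

\noindent\textbf{Keywords:} Convex feasibility problem; Goffin's principle;
valiant projector; intrepid projector; ART3 algorithm; over-relaxation;
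worst-case complexity

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 65K05, 90C25, 90C60

\section{Introduction}

The convex feasibility problem (CFP) asks for a common point of finitely many
closed convex subsets of a real Hilbert space. The relaxation method, which
goes back to Agmon \cite{Agmon} and to Motzkin and Schoenberg \cite{MS},
visits the sets in turn. At the set $C$ it replaces the iterate $x$ by
$x+\lambda(P_C(x)-x)$, where $P_C$ is the metric projection and
$\lambda\in[0,2]$. The value $\lambda=1$ gives the projection and $\lambda=2$
the reflection. The method stores one vector and handles one set at a time,
which makes it suitable for very large problems, see \cite{BB,Ceg}.

Goffin \cite{Goffin71} suggested making the method more efficient by choosing
$\lambda$ according to the distance from $x$ to the set, with reflections
reserved for nearby points. For hyperslabs, this principle led to Herman's
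ART3 algorithm \cite{Herman} and to Censor's automatic relaxation method
(ARM) \cite{Censor}. Bauschke, Iorio and Koch \cite{BIK} carried it over to
enlargements of convex sets with their intrepid projector. Censor and Mansour
\cite{CM} did the same for ARM with their valiant projector, and studied weak
convergence of the resulting process. They left open whether valiant
projectors offer any advantage. They also defined the exact convex
counterpart of ART3, the geometric intrepid projector, and left its analysis
open.

The question behind this line of work is whether Goffin's principle makes the
relaxation method faster, and by how much. We answer it in the worst-case
sense. Call the projection computed at step $k$ the $k$th \emph{shadow}, and
call the largest distance from a point to the sets its \emph{residual}. For
two sets, the best guarantee that a constant parameter gives for the residual
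of the $k$th shadow is $O(k^{-1/2})$. Our main result (Theorems
\ref{thm:upper} and \ref{thm:lower}) is that for every $\beta>0$ the rule
\begin{equation}\label{eq:best}
\lambda(d)=1+\frac{1}{1+(d/\beta)^{\sqrt2}},
\end{equation}
where $d$ is the distance to the current set, guarantees $O(k^{-1/\sqrt2})$
for any two intersecting closed convex sets, and that \emph{no function of
the distance with values in $[0,2]$ guarantees $o(k^{-1/\sqrt2})$}. The upper
bound needs no interior point, error bound or smoothness, and does not depend
on the dimension. The lower bound assumes no regularity of the function, and
allows a different function for each set.

The same analysis ranks the known operators on two enlargements. The valiant
projector with parameter $\tau\in\,]0,2[$, which is the range considered in
\cite{CM}, does not improve on $k^{-1/2}$, and neither does the intrepid
projector of \cite{BIK}. At the excluded endpoint $\tau=2$ the valiant
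projector has the exact rate $k^{-2/3}$. The geometric intrepid projector has
the rate $k^{-1}$, which is optimal on enlargements. Finally, for three
arbitrary sets the barrier $k^{-1/2}$ cannot be broken by any order and any
relaxation parameters in $[0,2]$.

The closest earlier results on acceleration by relaxation are of two kinds.
First, a constant parameter tuned to the problem improves linear rates. This
is Young's theory of successive over-relaxation \cite{Young}. F\"alt and
Giselsson obtained the corresponding result for two subspaces \cite{FG1}, and
extended it locally to manifolds and to convex sets with a finite
identification property \cite{FG2}. Second, step-sizes that vary with the
iteration counter accelerate gradient descent, as shown by Altschuler and
Parrilo \cite{AP}. The proximal version of Bok and Altschuler \cite{BA},
applied to the minimization of $d_{C_2}^2$ over $C_1$, gives the residual
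exponent $\frac12\log_2(1+\sqrt2)\approx0.636$ with unbounded relaxation
parameters. The rule \eqref{eq:best} reaches $1/\sqrt2\approx0.707$ with
parameters in $]1,2[$, and uses no counter, no memory and no information
about the problem. Methods with memory can be faster: momentum gives
$O(k^{-1})$ \cite{BT}. Our lower bound shows that on general sets Goffin's
principle cannot match this.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:rules} defines
relaxation rules and explains where $\sqrt2$ comes from. Sections
\ref{sec:gap} and \ref{sec:slow} contain the estimates and the examples from
which the main theorems are derived in Section \ref{sec:main}. Section
\ref{sec:more} treats enlargements and three sets, and Section \ref{sec:con}
concludes.

\section{Preliminaries}\label{sec:pre}

Throughout, $\HH$ is a real Hilbert space. For a nonempty closed convex set
$C\subseteq\HH$ we write $d_C(x)=\|x-P_C(x)\|$. We use the following
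characterization of the metric projection.

\begin{proposition}\label{prop:char}
\textup{\cite[Theorem 1.2.4]{Ceg}} A point $p\in C$ equals $P_C(x)$ if and
only if $\ip{x-p}{y-p}\le0$ for all $y\in C$.
\end{proposition}

\begin{definition}
\cite[Definition 2]{BIK} For a nonempty closed convex set $Z$ and $\beta>0$,
the \emph{$\beta$-enlargement} of $Z$ is
$Z_{[\beta]}:=\{x\in\HH\mid d_Z(x)\le\beta\}$.
\end{definition}

Let $C=Z_{[\beta]}$ and $d:=d_C(x)>0$. The function $d_Z$ decreases at unit
speed along the segment from $x$ to $P_Z(x)$, and $P_C(x)$ is the point of
this segment at which $d_Z=\beta$. Thus
\begin{equation}\label{eq:enl}
d_Z(x)=d+\beta,\qquad P_Z(x)-x=\frac{d+\beta}{d}\,(P_C(x)-x).
\end{equation}

Unless stated otherwise, $C_1,C_2\subseteq\HH$ are closed convex sets with
$S:=C_1\cap C_2\ne\emptyset$. The starting point satisfies $d_S(x^0)\le R$,
where $R>0$ is fixed, and the control is $i_k:=(k\bmod2)+1$. The
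\emph{residual} of a point $x$ is $r(x):=\max_i d_{C_i}(x)$.

\begin{definition}
An \emph{alternating process} is a sequence generated by
\begin{equation}\label{eq:process}
p^k:=P_{C_{i_k}}(x^k),\qquad u^k:=x^k-p^k,\qquad x^{k+1}:=p^k-\rho_ku^k,
\end{equation}
with $\rho_k\in[-1,1]$. Its relaxation parameters are $1+\rho_k$, its
\emph{shadows} are the points $p^k$, and we put $d_k:=\|u^k\|$. The process
is \emph{over-relaxed} if $\rho_k\ge0$ for all $k$.
\end{definition}

The next two propositions are standard Fej\'er-type arguments, compare
\cite{BB}.

\begin{proposition}\label{prop:fejer}
For an alternating process and $z\in S$, the numbers $c_k:=\ip{u^k}{p^k-z}$
are nonnegative, and
\begin{equation}\label{eq:fejer}
\begin{aligned}
\|x^k-z\|^2&=\|p^k-z\|^2+d_k^2+2c_k,\\
\|x^{k+1}-z\|^2&=\|p^k-z\|^2+\rho_k^2d_k^2-2\rho_kc_k.
\end{aligned}
\end{equation}
In particular $\|x^k-z\|$ is nonincreasing, and
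\begin{equation}\label{eq:budget}
d_k\le R,\qquad\|p^k-P_S(x^0)\|\le R,\qquad
\sum_{k=0}^\infty(1-\rho_k^2)d_k^2\le R^2.
\end{equation}
\end{proposition}

\begin{proof}
Proposition \ref{prop:char} gives $c_k\ge0$, and \eqref{eq:fejer} follows by
expanding the squares. The difference of the two lines is
$(1-\rho_k^2)d_k^2+2(1+\rho_k)c_k\ge0$. Taking $z=P_S(x^0)$ gives
\eqref{eq:budget}.
\end{proof}

\begin{proposition}\label{prop:weak}
If an over-relaxed process satisfies $r(p^k)\to0$, then its shadows converge
weakly to a point of $S$.
\end{proposition}

\begin{proof}
The shadows are bounded. Their weak cluster points lie in $S$, because $r$ is
convex and continuous. For $z\in S$ the numbers $c_k$ are summable by
\eqref{eq:fejer}, so $\|p^k-z\|^2+d_k^2$ converges. Hence $\ip{p^k}{z-z'}$
converges for all $z,z'\in S$. If $z$ and $z'$ are weak cluster points, this
gives $\ip{z}{z-z'}=\ip{z'}{z-z'}$, that is, $z=z'$.
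\end{proof}

\section{Relaxation Rules: Intuition and Motivation}\label{sec:rules}

We formalize Goffin's principle as follows.

\begin{definition}[Relaxation rule]
A \emph{rule} is an arbitrary function $\lambda:\,]0,\infty[\,\to[0,2]$. Its
\emph{overshoot} $\psi$ and its \emph{damping} $f$ are
\[
\psi(d):=(\lambda(d)-1)d,\qquad f(d):=(2-\lambda(d))d=d-\psi(d).
\]
A rule is \emph{monotone} if it is nonincreasing and takes values in $[1,2[$.
In that case we put $f(0):=0$ and
$f^{-1}(t):=\sup\{d>0\mid f(d)\le t\}\in[t,\infty]$ for $t>0$.
\end{definition}

A step from distance $d$ ends $\psi(d)$ beyond the projection and $f(d)$
short of the reflection. For a monotone rule, $f(d)$ and $f(d)/d$ are
positive and nondecreasing on $]0,\infty[$.

\begin{algorithm}[Relaxation with the rules $\lambda_1,\lambda_2$]
\label{alg}\mbox{}

\noindent\textbf{Initialization}: Choose any $x^0\in\HH$.

\noindent\textbf{Iterative Step}: Compute the shadow $p^k=P_{C_{i_k}}(x^k)$
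and $d_k=\|x^k-p^k\|$, and set
\[
x^{k+1}=\begin{cases}
x^k,&\text{if }d_k=0,\\
x^k+\lambda_{i_k}(d_k)(p^k-x^k),&\text{otherwise.}
\end{cases}
\]
\end{algorithm}

This is an alternating process with $\rho_k=\lambda_{i_k}(d_k)-1$, where we
let $\rho_k=0$ if $d_k=0$. When only one rule is mentioned, it is used for
both sets.

For $x\notin C=Z_{[\beta]}$, each of the three operators in \cite{CM} has the
form $x+\mu(P_Z(x)-x)$. The valiant projector has
$\mu=\frac\tau2(1-\beta^2/d_Z(x)^2)$, the geometric intrepid projector has
$\mu=\min\{1,2-2\beta/d_Z(x)\}$, and the Bauschke--Iorio--Koch (BIK) intrepid
projector has $\mu=\min\{1,d_Z(x)/\beta-1\}$. By \eqref{eq:enl}, they are
steps of Algorithm \ref{alg} with the respective rules
\begin{equation}\label{eq:known}
\begin{gathered}
\lambda_V(d)=\frac\tau2\Bigl(1+\frac{1}{1+d/\beta}\Bigr),\qquad
\lambda_G(d)=1+\min\Bigl\{1,\frac\beta d\Bigr\},\\
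\lambda_Q(d)=1+\min\Bigl\{\frac d\beta,\frac\beta d\Bigr\}.
\end{gathered}
\end{equation}
In this form they make sense for every closed convex set. We embed the case
$\tau=2$ of the first rule in a family of monotone rules.

\begin{definition}[The valiant rule of order $\nu$]
For $\nu,\beta>0$, let
\[
\lambda^{[\nu]}(d):=1+\frac1{1+(d/\beta)^\nu},
\qquad\text{so that}\qquad f(d)=\frac{d^{\nu+1}}{d^\nu+\beta^\nu}.
\]
\end{definition}

\begin{definition}[Complexity]
For a pair of rules and a tolerance $\delta>0$, let $N(\delta)$ be the least
integer $n\ge1$ such that Algorithm \ref{alg} satisfies
\[
r(p^k)\le\delta\quad\text{for all }k\ge n-1,
\]
for all $\HH$, $C_1$, $C_2$ and $x^0$ with $d_S(x^0)\le R$. If there is no
such integer, then $N(\delta):=\infty$. The number $N_\beta(\delta)$ is
defined in the same way, with $C_1$ and $C_2$ restricted to
$\beta$-enlargements.
\end{definition}

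Thus $N(\delta)$ counts projections, and $N_\beta(\delta)\le N(\delta)$. A
bound $N(\delta)=O(\delta^{-q})$ is the same as a uniform rate
$r(p^k)=O(k^{-1/q})$.

The following heuristic explains the exponent; the proofs come in the next
sections. Suppose first that the sets are separated by a long, slowly
narrowing channel of width about $\delta$. Each step adds the width to the
previous overshoot, so $d_{k+1}\approx d_k-f(d_k)+\delta$, and the distances
build up to $f^{-1}(\delta)$. The speed along the channel is proportional to
these distances, and the passage takes about $R^2/(\delta f^{-1}(\delta))$
steps. This favors weak damping. Suppose next that the sets are two
perpendicular lines. The iterates oscillate about the intersection, only the
damping reduces the amplitude, and about $\int_\delta^R dt/f(t)$ steps are
needed. This favors strong damping. A rule that sees only the distance cannot
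tell the two situations apart. For $f(d)\approx d^{\nu+1}$ the two counts are
\[
\delta^{-(\nu+2)/(\nu+1)}\qquad\text{and}\qquad\delta^{-\nu},
\]
and they agree exactly when $\nu^2=2$.

It remains to show that no pair of convex sets is worse than these two, and
that no irregular rule escapes the conflict between them.

\section{The Gap Between Consecutive Shadows}\label{sec:gap}

The distances $d_k$ are large while the process is making good progress, so
they are a poor measure of the error. We use instead, for $k\ge1$,
\[
g^k:=p^{k-1}-p^k,\qquad\gamma_k:=\|g^k\|,\qquad E_k:=\ip{u^k}{g^k}.
\]
Consecutive shadows lie in different sets, so $r(p^k)\le\gamma_{k+1}$. By
\eqref{eq:budget}, $\gamma_k\le2R$. The quantity $E_k$ plays the role of the
cross term in the classical energy estimates for a damped oscillator.

\begin{proposition}\label{prop:gap}
For an over-relaxed process, put $\varepsilon_k:=1-\rho_k$ and
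$W_k:=\max\{0,\ip{u^k}{g^k+g^{k+1}}\}$. For all $k\ge1$ the following hold:
\begin{enumerate}
\item $\gamma_{k+1}\le\gamma_k$.
\item $W_k\le2d_k\gamma_k$ and
$\varepsilon_kW_k\le\gamma_k^2-\gamma_{k+1}^2$.
\item $\gamma_{k+1}^2\le E_{k+1}-E_k+\varepsilon_kd_k\gamma_k+W_k$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:process},
\begin{equation}\label{eq:rec}
u^j=g^j-\rho_{j-1}u^{j-1}\qquad(j\ge1).
\end{equation}
Let $h:=g^k+g^{k+1}=p^{k-1}-p^{k+1}$ and $\Delta:=\gamma_k^2-\gamma_{k+1}^2$.
The points $p^{k-1}$ and $p^{k+1}$ are projections onto the same set, so
Proposition \ref{prop:char} gives $\ip{u^{k-1}}h\ge0\ge\ip{u^{k+1}}h$. Using
\eqref{eq:rec} with $j=k$ and $j=k+1$, and $\rho_{k-1}\ge0$, we obtain
\begin{equation}\label{eq:two}
\ip{u^k}h\le\ip{g^k}h,\qquad\ip{g^{k+1}}h\le\rho_k\ip{u^k}h.
\end{equation}
Hence $\ip{g^{k+1}}h\le\rho_k\ip{g^k}h$. Since $2\ip{g^k}h=\|h\|^2+\Delta$
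and $2\ip{g^{k+1}}h=\|h\|^2-\Delta$, this reads
$(1+\rho_k)\Delta\ge(1-\rho_k)\|h\|^2$, which proves (i).

The first part of (ii) follows from $\|h\|\le2\gamma_k$. For the second part,
\eqref{eq:two} gives
$\Delta=\ip{g^k}h-\ip{g^{k+1}}h\ge\varepsilon_k\ip{u^k}h$, and also
$\Delta\ge0$.

Finally, \eqref{eq:rec} and $g^{k+1}=h-g^k$ give
$E_{k+1}=\gamma_{k+1}^2-\rho_k\ip{u^k}h+\rho_kE_k$, that is,
\[
\gamma_{k+1}^2=E_{k+1}-E_k+\varepsilon_kE_k+\rho_k\ip{u^k}h .
\]
As $E_k\le d_k\gamma_k$ and $\rho_k\in[0,1]$, this proves (iii).
\end{proof}

We can now bound the time that the gap spends at one scale.

\begin{proposition}\label{prop:scale}
Let Algorithm \ref{alg} use a monotone rule, and let $0<t\le R$. The number
of indices $k\ge1$ with $8t<\gamma_k\le16t$ is at most
\[
\frac{3R}t+\frac{R^2}{tf^{-1}(t)}+\frac{12t}{f(t)}.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:gap}(i) these indices are consecutive. Suppose that
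$a,\dots,a+n$ are among them, and sum Proposition \ref{prop:gap}(iii) over
$a\le k<a+n$. The left-hand side is at least $64t^2n$. We estimate the three
parts of the right-hand side.

First, $|E_k|\le d_k\gamma_k\le16Rt$, so $E_{a+n}-E_a\le32Rt$.

Second, $\varepsilon_kd_k=f(d_k)$. This is at most $t$ if $d_k<f^{-1}(t)$,
and at most $\varepsilon_kd_k^2/f^{-1}(t)$ otherwise. Since
$\varepsilon_k\le1-\rho_k^2$, \eqref{eq:budget} yields
\[
\sum_{k=a}^{a+n-1}\varepsilon_kd_k\gamma_k
\le16t^2n+\frac{16tR^2}{f^{-1}(t)}.
\]

Third, we use Proposition \ref{prop:gap}(ii). If $d_k\le t$, then
$W_k\le32t^2$. If $d_k>t$, then $\varepsilon_k\ge f(t)/t$, and so
$W_k\le(\gamma_k^2-\gamma_{k+1}^2)\,t/f(t)$. The differences
$\gamma_k^2-\gamma_{k+1}^2$ are nonnegative and add up to at most $192t^2$.
Therefore
\[
\sum_{k=a}^{a+n-1}W_k\le32t^2n+\frac{192t^3}{f(t)}.
\]

Combining the estimates and dividing by $16t^2$ gives
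$n\le2R/t+R^2/(tf^{-1}(t))+12t/f(t)$. The claim follows because $1\le R/t$.
\end{proof}

\section{Three Slow Configurations}\label{sec:slow}

The narrow wedge is a classical source of slow convergence for the relaxation
method, see \cite{Goffin82}. We need a version that applies to all rules. The
overshoot of $\lambda_i$ is denoted by $\psi_i$.

\begin{proposition}[The wedge]\label{prop:wedge}
Let $\lambda_1,\lambda_2$ be any rules, let $\beta>0$ and let
$0<\delta\le R/8$.
\begin{enumerate}
\item $N_\beta(\delta)\ge R/(4\delta)$.
\item If there are $i\in\{1,2\}$ and $T\ge8\delta$ such that
$\psi_i(d)\le T-8\delta$ for all $d\in\,]0,T]$, then
$N_\beta(\delta)\ge R^2/(8\delta T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In $\mathbb R^2$ take the unit vectors $a^1=(\sigma,\sqrt{1-\sigma^2})$ and
$a^2=(\sigma,-\sqrt{1-\sigma^2})$, where $\sigma:=2\delta/R$. Let
$C_j:=\{x\mid\ip{a^j}x\le0\}$ and $x^0:=(R,0)$. These half-planes are
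$\beta$-enlargements of half-planes, $0\in S$, and $d_0=2\delta$.

Every $y=(y_1,y_2)$ satisfies $r(y)\ge\frac12\ip{a^1+a^2}y=\sigma y_1$, so
$r(y)\le\delta$ forces $y_1\le R/2$. The moves from $x^j$ to $x^{j+1}$ and
from $x^j$ to $p^j$ lower the first coordinate by an amount in
$[0,2\sigma d_j]$. Consequently,
\begin{equation}\label{eq:length}
\min\{r(x^k),r(p^k)\}\le\delta
\quad\Longrightarrow\quad\sum_{j=0}^kd_j\ge\frac{R^2}{8\delta}.
\end{equation}
Moreover, $\ip{a^1+a^2}{x^k}\le2\sigma R=4\delta$ for all $k$. If $d_k>0$,
then $\ip{a^{i_k}}{x^{k+1}}=-\psi_{i_k}(d_k)$. If $d_k=0$, then $k\ge1$,
$x^{k+1}=x^k$ and $d_{k+1}\le\|x^k-p^{k-1}\|\le d_{k-1}$. Thus
\begin{equation}\label{eq:growth}
d_{k+1}\le\begin{cases}
\max\{0,\psi_{i_k}(d_k)+4\delta\},&\text{if }d_k>0,\\
d_{k-1},&\text{if }d_k=0.
\end{cases}
\end{equation}

Since $\psi_j(d)\le d$, induction gives $d_k\le(4k+2)\delta$. Hence
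$\sum_{j<n}d_j\le2n^2\delta$, and \eqref{eq:length} proves (i).

Under the assumption of (ii), induction with \eqref{eq:growth} shows that
$d_k\le T$ when $i_k=i$, and that $d_k\le T-4\delta$ when $i_k\ne i$. Hence
$\sum_{j<n}d_j\le nT$, and \eqref{eq:length} proves (ii).
\end{proof}

\begin{proposition}[The cross]\label{prop:cross}
For a monotone rule and $0<\delta\le R/8$,
\[
\int_{2\delta}^R\frac{dt}{f(t)}\le6N(\delta).
\]
\end{proposition}

\begin{proof}
We may assume that $n:=N(\delta)$ is finite. Let
$J:=\{t\in\,]2\delta,R]\mid f(t)\le t/2\}$, which is a possibly empty initial
part of $]2\delta,R]$. The integral over the remaining part is at most
$2\ln(R/(2\delta))\le R/\delta$, and this is at most $4n$ by Proposition
\ref{prop:wedge}(i).

Now let $2t_0\in J$. Take the coordinate axes of $\mathbb R^2$ as $C_1$ and
$C_2$, and $x^0:=(t_0,t_0)$. Then $x^{2j}=(-1)^j(t_j,t_j)$ and
$r(p^{2j})=t_j$, where $t_{j+1}=t_j-f(t_j)$. In particular $t_n\le\delta$.
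Since $f(t_j)\le t_j/2$, we have $2t_{j+1}\ge t_j$, and so
\[
\int_{2t_{j+1}}^{2t_j}\frac{dt}{f(t)}\le\frac{2(t_j-t_{j+1})}{f(t_j)}=2.
\]
Summing over $j<n$ bounds the integral over $]2\delta,2t_0]$ by $2n$. As
$2t_0\in J$ was arbitrary, the integral over $J$ is at most $2n$.
\end{proof}

For an irregular rule the cross does not suffice. Its orbit may hit a
distance at which $\lambda=1$, and then the oscillation stops at once. The
next construction uses a new coordinate at every step. This lets us choose
the successive distances, and thereby avoid those at which the rule damps
strongly.

\begin{proposition}[The staircase]\label{prop:stair}
Let $\lambda_1,\lambda_2$ be any rules, and let $0<\eta\le D\le R/3$. Suppose
that for every $i\in\{1,2\}$ and every $T\in[D,2D]$ there is $d\in\,]0,T]$
with $\psi_i(d)>T-\eta$. Then
\[
N(D/3)>\frac{3D}{8\eta}.
\]
\end{proposition}

\begin{proof}
Let $n:=\lfloor3D/(8\eta)\rfloor$. We must show that $N(D/3)\ge n+1$, and may
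assume that $n\ge1$. We first construct the orbit and then the sets.

\textbf{Step 1: The distances.} Put $T_0:=2D$. Given $T_k\in[D,2D]$ with
$k<n$, choose $d_k\in\,]0,T_k]$ such that $\psi_{i_k}(d_k)>T_k-\eta$. Put
$\rho_k:=\lambda_{i_k}(d_k)-1\in\,]0,1]$, and define $T_{k+1}>0$ by
\begin{equation}\label{eq:T}
T_{k+1}^2:=\tfrac12(1+\rho_k)^2d_k^2-T_k^2.
\end{equation}
We have $(1+\rho_k)d_k\ge2\psi_{i_k}(d_k)>2(T_k-\eta)\ge0$. We also have
$\frac12(1+\rho_k)^2\le1+\rho_k$ and $d_k\le T_k$. Therefore
\begin{equation}\label{eq:Tbounds}
T_k^2-8\eta D\le2(T_k-\eta)^2-T_k^2\le T_{k+1}^2\le\rho_kT_k^2.
\end{equation}
By induction $T_{k+1}^2\ge4D^2-8(k+1)\eta D\ge D^2$. So $T_{k+1}$ is well
defined and lies in $[D,2D]$.

\textbf{Step 2: The sets.} Let $e_0,\dots,e_n$ be an orthonormal basis of
$\mathbb R^{n+1}$, and define
\[
x^k:=\sqrt2\,T_ke_k\quad(k\le n),\qquad
p^k:=\frac{\rho_kx^k+x^{k+1}}{1+\rho_k}\quad(k<n),
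\]
\[
C_i:=\operatorname{conv}\bigl(\{0\}\cup\{p^k\mid k<n,\ i_k=i\}\bigr)
\quad(i=1,2).
\]
Then $0\in S$ and $\|x^0\|=2\sqrt2D\le R$. The vector
$u^k:=x^k-p^k=(x^k-x^{k+1})/(1+\rho_k)$ has norm $d_k$, by \eqref{eq:T}. Each
generating point $v\ne p^k$ of $C_{i_k}$ is orthogonal to $e_k$ and
$e_{k+1}$. Hence, by \eqref{eq:Tbounds},
\[
\ip{u^k}{v-p^k}=-\ip{u^k}{p^k}
=-\frac{2(\rho_kT_k^2-T_{k+1}^2)}{(1+\rho_k)^2}\le0.
\]
Proposition \ref{prop:char} gives $p^k=P_{C_{i_k}}(x^k)$. Since
$x^{k+1}=p^k-\rho_ku^k$, the points $x^0,\dots,x^n$ are the iterates of
Algorithm \ref{alg}.

\textbf{Step 3: The residuals.} The ratio of the two nonzero coordinates of
$p^j$ is $\rho_jT_j/T_{j+1}$. By \eqref{eq:Tbounds} it lies between
$T_{j+1}/T_j$ and $T_j/T_{j+1}$, hence in $[1/2,2]$. So both $e_j$ and
$e_{j+1}$ are at distance at least $1/\sqrt5$ from the line $\mathbb Rp^j$.

Let $k<n$, and let $y=y_ke_k+y_{k+1}e_{k+1}$ lie on the segment from $x^k$ to
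$x^{k+1}$. Then $y_k+y_{k+1}\ge\sqrt2D$, so $\|y\|\ge D$. The set
$C_{i_{k+1}}$ is contained in the span of the points $p^j$ with $j-k$ odd.
These have disjoint supports, and no support contains both $k$ and $k+1$.
Therefore
\[
r(y)^2\ge\frac{y_k^2+y_{k+1}^2}5\ge\frac{D^2}5>\Bigl(\frac D3\Bigr)^2.
\]
In particular $r(p^k)>D/3$ for all $k<n$, and so $N(D/3)\ge n+1$.
\end{proof}

\section{The Optimal Relaxation Rule}\label{sec:main}

We first determine the complexity of every monotone rule. Up to universal
constants, the worst cases are the planar wedge and the planar cross.

\begin{theorem}\label{thm:mono}
For a monotone rule with damping $f$, define
\[
\Phi(t):=\frac Rt+\frac{R^2}{tf^{-1}(t)}+\int_t^R\frac{ds}{f(s)}
\qquad(0<t\le R).
\]
Then, for all $0<\delta\le R/8$,
\[
\tfrac19\,\Phi(8\delta)\le N(\delta)\le18\,\Phi(\delta/16).
\]
The iterates and the shadows of Algorithm \ref{alg} converge weakly to the
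same point of $S$.
\end{theorem}

\begin{proof}
Let $K$ be the number of indices $k\ge1$ with $\gamma_k>\delta$. Since
$\gamma_k\le2R$, each of them is counted by Proposition \ref{prop:scale} for
one of the values $t_j:=2^j\delta/8$ with $j\ge0$ and $t_j<R/4$. We have
$\sum_j1/t_j\le16/\delta$. Also, $s/f(s)$ is nonincreasing, so
\[
\frac{t_j}{f(t_j)}\le\frac1{\ln2}\int_{t_j/2}^{t_j}\frac{ds}{f(s)}.
\]
Summation over $j$ gives
\[
K+1\le\frac{49R}\delta+\frac{16R^2}{\delta f^{-1}(\delta/16)}
+18\int_{\delta/16}^R\frac{ds}{f(s)}\le18\,\Phi(\delta/16).
\]
For $k\ge K$ we have $r(p^k)\le\gamma_{k+1}\le\delta$, by Proposition
\ref{prop:gap}(i). This proves the upper bound.

For the lower bound we claim that
\begin{equation}\label{eq:channel}
N_\beta(\delta)\ge\frac{R^2}{16\,\delta f^{-1}(8\delta)}
\qquad\text{for every }\beta>0.
\end{equation}
This is trivial if $f^{-1}(8\delta)=\infty$. Otherwise take any
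$T>2f^{-1}(8\delta)\ge16\delta$. For $d\le T/2$ we have
$\psi(d)\le T/2\le T-8\delta$. For $T/2<d\le T$ we have
$\psi(d)=d-f(d)\le T-8\delta$. So Proposition \ref{prop:wedge}(ii) applies,
and \eqref{eq:channel} follows. By Proposition \ref{prop:wedge}(i),
\eqref{eq:channel} and Proposition \ref{prop:cross}, the three terms of
$\Phi(8\delta)$ are at most $\frac12N(\delta)$, $2N(\delta)$ and
$6N(\delta)$, respectively.

Finally, $r(p^k)\to0$ by the upper bound, so Proposition \ref{prop:weak}
applies. By \eqref{eq:budget}, $\sum_kd_kf(d_k)\le R^2$, and hence
$\|x^k-p^k\|=d_k\to0$.
\end{proof}

The next two theorems form our main result. The symbol $\asymp$ means that
the ratio of the two sides stays between positive constants as $\delta\to0$,
the other parameters being fixed.

\begin{theorem}\label{thm:upper}
The valiant rule of order $\nu$ has
\[
N(\delta)\asymp\delta^{-\max\{\nu,\,(\nu+2)/(\nu+1)\}}.
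\]
For $\nu=\sqrt2$ there is a universal constant $c$ such that
\[
N(\delta)\le c\left(\frac R\delta+\Bigl(1+\frac{R^2}{\beta^2}\Bigr)
\Bigl(\frac\beta\delta\Bigr)^{\sqrt2}\right)\qquad(0<\delta\le R/8).
\]
In particular, the rule \eqref{eq:best} gives $r(p^k)=O(k^{-1/\sqrt2})$ for
any two intersecting closed convex sets, with a constant that depends only on
$R$ and $\beta$.
\end{theorem}

\begin{proof}
We have $f(d)\le d^{\nu+1}/\beta^\nu$, and the ratio of the two sides tends
to $1$ as $d\to0$. Hence $f^{-1}(t)\ge\beta(t/\beta)^{1/(\nu+1)}$, and here
too the ratio tends to $1$ as $t\to0$. Furthermore,
\[
\int_t^R\frac{ds}{f(s)}
=\ln\frac Rt+\frac{\beta^\nu}\nu\bigl(t^{-\nu}-R^{-\nu}\bigr).
\]
Thus
\[
\Phi(t)\le\frac{2R}t+\frac{R^2}{\beta^2}
\Bigl(\frac\beta t\Bigr)^{(\nu+2)/(\nu+1)}
+\frac1\nu\Bigl(\frac\beta t\Bigr)^\nu,
\]
and the two sides have the same order as $t\to0$. Now apply Theorem
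\ref{thm:mono}, noting that $(\sqrt2+2)/(\sqrt2+1)=\sqrt2$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\lambda_1,\lambda_2:\,]0,\infty[\,\to[0,2]$ be arbitrary functions.
Whenever $0<3\delta\le\delta'\le R/9$,
\begin{equation}\label{eq:dich}
N(\delta)\ge\frac{R^2}{48\,\delta\delta'}
\qquad\text{or}\qquad N(\delta')\ge\frac{\delta'}{8\delta}.
\end{equation}
Consequently,
\begin{equation}\label{eq:limsup}
\limsup_{\delta\to0}\ (\delta/R)^{\sqrt2}\,N(\delta)\ge\frac1{48},
\end{equation}
and no pair of rules has a uniform rate $r(p^k)=o(k^{-1/\sqrt2})$.
\end{theorem}

\begin{proof}
Put $\eta:=8\delta$ and $D:=3\delta'$, so that $\eta\le D\le R/3$. If the
assumption of Proposition \ref{prop:stair} holds, then
$N(\delta')>9\delta'/(64\delta)$, which gives the second alternative. If it
fails, then there are $i$ and $T\in[D,2D]$ with $\psi_i(d)\le T-8\delta$ for
all $d\in\,]0,T]$. Since $8\delta\le T\le6\delta'$, Proposition
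\ref{prop:wedge}(ii) gives the first alternative.

For $0<s\le1/9$ choose $\delta':=Rs$ and $\delta:=Rs^{1+\sqrt2}$. Then
$3\delta\le\delta'\le R/9$, and
\[
\frac{R^2}{\delta\delta'}=s^{-2-\sqrt2}=\Bigl(\frac R\delta\Bigr)^{\sqrt2},
\qquad
\frac{\delta'}\delta=s^{-\sqrt2}=\Bigl(\frac R{\delta'}\Bigr)^{\sqrt2}.
\]
Letting $s\to0$ in \eqref{eq:dich} proves \eqref{eq:limsup}.
\end{proof}

The bound also applies to the best point found so far, because
\eqref{eq:length} and Step 3 of Proposition \ref{prop:stair} cover all
earlier iterates and shadows. The following remarks explain the form of the
two theorems.

\begin{remark}\label{rem:const}
Acceleration requires parameters close to $2$ at small distances. Suppose
that $\lambda_i(d)\le2-\varepsilon$ for one $i$, some
$\varepsilon\in\,]0,1]$ and all small $d$. Proposition \ref{prop:wedge}(ii)
with $T=8\delta/\varepsilon$ gives
$N_\beta(\delta)\ge\varepsilon R^2/(64\delta^2)$ for small $\delta$. This
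covers all constants below $2$, the rule $\lambda_Q$, and $\lambda_V$ with
$\tau<2$. On the other hand, if $\lambda(t_0)=2$ for some $t_0\le R/2$, then
the orbit on the cross is periodic and $N(\delta)=\infty$ for $\delta<t_0$.
Thus no constant parameter improves on $k^{-1/2}$ for general sets. By
contrast, Theorem \ref{thm:upper} with $\nu=1$ and \eqref{eq:channel} show
that the valiant projector with $\tau=2$ has
\[
N_\beta(\delta)\asymp N(\delta)\asymp\delta^{-3/2}.
\]
\end{remark}

\begin{remark}
The gain appears in the shadows and cannot appear in the iterates. Suppose
that some pair of rules guaranteed $r(x^k)\le c(k+1)^{-\alpha}$ with
$1/2<\alpha<1$. Since $d_j\le r(x^j)$, applying \eqref{eq:length} with
$\delta=c(k+1)^{-\alpha}$ would give
$R^2(k+1)^\alpha/(8c)\le c(k+1)^{1-\alpha}/(1-\alpha)$, which fails for large
$k$. The shadows cost nothing extra, as each step computes one.
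\end{remark}

\begin{remark}
The upper limit in \eqref{eq:limsup} cannot be replaced by a lower limit. Let
$t_j:=2^{-j!}$, let $\lambda:=2-t_{j+1}$ on $]t_{j+1},t_j]$, and let
$\lambda:=1$ on $]t_1,\infty[$. Then $f^{-1}(t_{j+1})\ge t_j$, and Theorem
\ref{thm:mono} gives $N(\delta)\le\delta^{-1-o(1)}$ along
$\delta=16t_{j+1}$. A rule can therefore be faster at selected tolerances,
but by \eqref{eq:dich} it is then slower at others.
\end{remark}

\section{Enlargements and More Than Two Sets}\label{sec:more}

The wedge consists of enlargements, whereas the cross and the staircase do
not. A step of $\lambda_G$ or $\lambda_Q$ cannot pass through a
$\beta$-enlargement, so the oscillation of the cross does not arise. This
allows the geometric intrepid projector to reach the full rate $k^{-1}$.

\begin{theorem}\label{thm:enl}
Let $C_i=(Z_i)_{[\beta]}$ for $i=1,2$, with $C_1\cap C_2\ne\emptyset$. For
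all $n\ge2$, Algorithm \ref{alg} satisfies
\[
r(p^n)\le\frac{\max\{R,R^2/\beta\}}{n-1}\ \text{ for the rule }\lambda_G,
\qquad
r(p^n)\le\frac R{\sqrt{n-1}}\ \text{ for the rule }\lambda_Q .
\]
In both cases the shadows converge weakly to a point of $S$. Moreover,
$N_\beta(\delta)\asymp\delta^{-2}$ for $\lambda_Q$, and
$N_\beta(\delta)\asymp\delta^{-1}$ for $\lambda_G$. The latter order is
optimal among all pairs of rules.
\end{theorem}

\begin{proof}
Put $F:=d_{Z_1}+d_{Z_2}-2\beta$ and $\ell_k:=\rho_kd_k$. For both rules
$0\le\ell_k\le\beta$. If $d_k>0$, then $p^k$ and $x^{k+1}$ lie, in this
order, on the segment from $x^k$ to $P_{Z_{i_k}}(x^k)$. Along this segment
$d_{Z_{i_k}}$ decreases at unit speed, and the other distance is
$1$-Lipschitz. Hence, when $d_k>0$,
\begin{equation}\label{eq:F}
F(x^{k+1})\le F(p^k)\le F(x^k),\qquad r(p^k)=\max\{0,F(p^k)\},
\end{equation}
and $d_{Z_{i_k}}(x^{k+1})=\beta-\ell_k$. In every case
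$x^{k+1}\in C_{i_k}$. So if $d_k=0$ for some $k\ge1$, then $x^k\in S$ and the
process stays there.

Fix $n\ge2$ and suppose that $\delta:=r(p^n)>0$. Then $d_1,\dots,d_n>0$, and
\eqref{eq:F} gives
\begin{equation}\label{eq:pump}
d_k-\ell_{k-1}=F(x^k)\ge\delta\qquad(2\le k\le n).
\end{equation}
By \eqref{eq:fejer} with $z=P_S(x^0)$, we have
$\|p^k-z\|^2+d_k^2\le\|p^{k-1}-z\|^2+\ell_{k-1}^2$. Summing, and writing
$M:=n-1$, we get
\[
R^2\ge\sum_{k=2}^n(d_k^2-\ell_{k-1}^2)\ge\delta\sum_{k=1}^M(\delta+2\ell_k).
\]
In particular $R^2\ge M\delta^2$, which is the bound for $\lambda_Q$.

For $\lambda_G$ we have $\ell_k=\min\{d_k,\beta\}$. Induction with
\eqref{eq:pump} gives $\ell_k\ge\min\{(k-1)\delta,\beta\}$, and therefore
$\delta+2\ell_k\ge(2k-1)\min\{\delta,\beta/M\}$ for $1\le k\le M$. It follows
that $R^2\ge\min\{M^2\delta^2,M\beta\delta\}$, which is the bound for
$\lambda_G$.

Weak convergence follows from Proposition \ref{prop:weak}. The lower bounds
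are Remark \ref{rem:const} and Proposition \ref{prop:wedge}(i).
\end{proof}

We turn to three sets, where the residual is the largest of three distances.
Here the obstruction is not specific to Goffin's principle. The reflections
used below realize the positive definite function $q^{|w|}$, where $|w|$ is
the word length, on a free product of three groups of order two. For free
groups this function is due to Haagerup \cite{Haagerup}, and explicit
representations of this kind appear in \cite{PS}. The spectral estimate for
the tree is Kesten's \cite{Kesten}. We verify directly all that we use.

\begin{theorem}\label{thm:three}
For every $k\ge1$ there are closed subspaces $C_1,C_2,C_3$ of $\ell^2$ and a
point $x^0$ with $\|x^0\|=R$ that have the following property. Let $x$ be
obtained from $x^0$ by at most $k$ relaxed projections onto these subspaces,
in any order and with any parameters in $[0,2]$, or let $x$ be a convex
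combination of such points. Then
\[
r(x)\ge\frac R{24\sqrt k}.
\]
\end{theorem}

\begin{proof}
Let $\Gamma$ be the set of finite words in the letters $1,2,3$ without two
equal adjacent letters, and let $o$ be the empty word. Let $i\cdot w$ be
obtained from $w$ by deleting its first letter if that letter is $i$, and by
prefixing $i$ otherwise. The edges $\{w,i\cdot w\}$ make $\Gamma$ a
$3$-regular tree. Put $t:=1/(2\sqrt k)$, $q:=(1-t^2)/(1+t^2)$ and
$s:=2t/(1+t^2)$. On the standard basis of $\ell^2(\Gamma)$ define
\[
U_ie_o:=qe_o+se_i,\qquad U_ie_i:=se_o-qe_i,\qquad
U_ie_w:=e_{i\cdot w}\quad(w\ne o,i).
\]
Each $U_i$ is a self-adjoint isometry. So $U_i=2P_{C_i}-\mathrm{Id}$, where
\[
C_i:=\operatorname{Fix}U_i
=\{x\mid x_i=tx_o,\ x_w=x_{i\cdot w}\text{ for }w\ne o,i\}.
\]
Take $x^0:=Re_o$.

We first show that $r(x)\ge t\|x\|/6$ for all $x$. Let $y_o:=tx_o$, and
$y_w:=x_w$ for $w\ne o$. Each edge $\{v,w\}$ contributes $(y_v-y_w)^2$ to
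$\sum_id_{C_i}(x)^2$, with the factor $1/(1+t^2)\ge1/2$ if it contains $o$
and with the factor $1/2$ otherwise. If $v$ is the shorter word of the edge,
use $2y_vy_w\le y_v^2/\sqrt2+\sqrt2\,y_w^2$. Summed over the edges, the
right-hand sides give each $y_w^2$ a weight of at most $2\sqrt2$. Hence
\[
3r(x)^2\ge\frac12\sum_{\{v,w\}}(y_v-y_w)^2
\ge\frac{3-2\sqrt2}2\,\|y\|^2\ge\frac{t^2}{12}\,\|x\|^2.
\]

A relaxed projection onto $C_i$ equals
$(1-\frac\lambda2)\mathrm{Id}+\frac\lambda2U_i$. So every point $x$ in the
statement is a convex combination of vectors $U_{j_n}\cdots U_{j_1}x^0$ with
$0\le n\le k$. Since $U_i^2=\mathrm{Id}$, we may assume that adjacent indices
differ. By induction on $n$, the vector $U_{j_n}\cdots U_{j_1}e_o$ is then
$q^ne_o$ plus a combination of vectors $e_w$ in which $w$ begins with $j_n$.
Therefore $\|x\|\ge x_o\ge Rq^k\ge R(1-2kt^2)=R/2$, and $r(x)\ge tR/12$.
\end{proof}

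\begin{remark}
For $m\ge3$ sets the acceleration can be recovered by storing $m$ vectors.
Following Pierra \cite{Pierra}, equip $\HH^m$ with the squared norm
$\frac1m\sum_i\|x_i\|^2$, and apply the rule \eqref{eq:best} to the diagonal
and to $C_1\times\dots\times C_m$, starting from $(x^0,\dots,x^0)$. By
Theorem \ref{thm:upper}, the shadows $(y^k,\dots,y^k)$ on the diagonal
satisfy $(\frac1m\sum_id_{C_i}(y^k)^2)^{1/2}=O(k^{-1/\sqrt2})$, with a
constant independent of $m$.
\end{remark}

\section{Conclusions}\label{sec:con}

Table \ref{tab} compares the realizations of Goffin's principle for two sets.
On arbitrary convex sets the principle lowers the worst-case number of
projections from $\delta^{-2}$ to $\delta^{-\sqrt2}$, and no further. On
enlargements, Herman's original strategy attains the optimal order
$\delta^{-1}$, while the BIK intrepid projector and the valiant projector
with $\tau<2$ give no acceleration. These are worst-case statements, and we
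make no claim about typical numerical performance. Theorem \ref{thm:three}
rules out acceleration for three arbitrary sets, but it does not cover three
or more enlargements of a fixed depth, which we have not treated.

\begin{table}[ht]
\centering
\caption{Worst-case number of projections needed to reach the residual
$\delta$, up to constant factors, as $\delta\to0$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Rule & Two $\beta$-enlargements & Two arbitrary sets\\
\hline
Constant $\lambda<2$\rule{0pt}{2.6ex}
 & at least $\delta^{-2}$ & at least $\delta^{-2}$\\
BIK intrepid & $\delta^{-2}$ & at least $\delta^{-2}$\\
Valiant, $\tau<2$ & at least $\delta^{-2}$ & at least $\delta^{-2}$\\
Valiant, $\tau=2$ & $\delta^{-3/2}$ & $\delta^{-3/2}$\\
Valiant of order $\sqrt2$ & $\delta^{-\sqrt2}$
 & $\delta^{-\sqrt2}$ (optimal)\\
Geometric intrepid (ART3) & $\delta^{-1}$ (optimal) & $\infty$\\
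\hline
\end{tabular}
\end{table}

\end{document}
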